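\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lg}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}
\title{The Optimal Delay--Energy Trade-off of Reactive Auto-Scaling in Large Serverless Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under scale-per-request auto-scaling, a serverless platform starts servers only when a job finds none idle. Anselmi, Gaujal and Rebuffi asked how many servers should then be started, and gave an algorithm that learns the best member of a one-parameter family of rules. We solve the problem asymptotically, as the arrival rate $\lambda$ grows, over \emph{all} history-dependent rules in their Markov model. If the mean number of idle servers may not exceed $x\sqrt\lambda$, where $1\ll x\ll\sqrt\lambda/\log\lambda$, then the least possible probability of waiting is asymptotic to an explicit constant times $1/(x^2\log^3x)$. The optimum is attained by a reserve of initializing servers that grows with the queue as the logarithmic derivative of an Airy function. We obtain the corresponding result for the mean waiting time. A constant reserve loses about $9\%$ in the first metric and $42\%$ in the second.

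We also compute the limit of the cost function of the original one-parameter family. It is strictly convex, and the optimal reserve is asymptotic to $\vartheta^*(\lambda/\beta)^{2/3}$, where $\beta$ is the initialization rate and $\vartheta^*>0$ is a universal constant that does not depend on the cost weights. Compared with starting one server per waiting job, this reserve lowers both the probability of waiting and the energy consumption.
\end{abstract}

\section{Introduction}

\subsection{Reactive Auto-scaling in Serverless Computing}

A serverless platform switches a function instance, or \emph{server}, off after it has been idle for some time, and switching it on again takes a coldstart latency. In the reactive, or scale-per-request, paradigm \cite{MK}, the only event that can trigger a start is the arrival of a job that finds no idle server. Following \cite{AGR}, we call such a job \emph{unfortunate}. The usual rule starts one server per unfortunate job.

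\subsection{Addressed Problem}

Anselmi, Gaujal and Rebuffi \cite{AGR} asked whether starting more servers gives a better balance between delay and energy. They introduced a rule with a reserve parameter $\theta$, and a Kiefer--Wolfowitz scheme that learns $\theta$ from transient observations. Uniqueness of the optimum and convexity of the cost were checked numerically.

A learning scheme does not tell us what the optimum is, how it depends on the system, or whether a rule outside the chosen family would do much better. We address the underlying question: \emph{for a given amount of energy, what is the least delay that any reactive rule can achieve, and which rule achieves it?}

\subsection{Existing Approaches}

Multi-server queues with setup times can be solved exactly under particular policies \cite{Gandhi,PhungDuc}, and simple allocation policies have been compared with optimal ones in \cite{Gap}. For deterministic setup times, the mean queue length under a fixed policy is bounded from above and below in \cite{Williams,Upper}. These works do not determine the optimum over scale-up rules in a large system.

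Optimality in large systems is known at the fluid scale: the delay and the \emph{fraction} of wasted servers can be made to vanish together \cite{TABS,ALBA}. That scale does not separate reasonable policies \cite{Maccio}. In particular, all the rules whose performance we compute below are fluid optimal. To our knowledge, the optimal reactive trade-off in the model of \cite{AGR} was not known even in order of magnitude.

\subsection{Novelty of our Approach: Short Bursts and Long Pauses}

The usual refinement of a fluid limit is a diffusion on the spatial scale $\sqrt\lambda$ \cite{HW}. Our results come from a different picture. Suppose that about $\Theta=s\sqrt\lambda$ servers are started when the idle pool runs out, with $s$ large. Jobs then wait during a \emph{burst} of length of order $s^{-2}$. A \emph{pause} of length of order $\log s$ follows, during which the surplus expires and a reactive rule cannot act. Within a burst, the queue behaves as a Brownian motion whose downward drift can be increased at a linear cost but never decreased.

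Control problems with a monotone drift occur in the ratcheting of dividends \cite{AAM}, where the optimal boundary is sought by the calculus of variations; see also \cite{FFS} for singular control of a drift. Our problem has a solution in closed form. We transfer it to the Markov chain through estimates that hold uniformly over all rules. For the rule of \cite{AGR}, the burst involves Brownian motion with a parabolic drift. There we use the classical link, through Girsanov's theorem, between such drifts and Brownian areas \cite{Groeneboom,Janson}.

\subsection{Summary of our Contribution}

Theorem~\ref{th:main} gives the optimal trade-off, with its exact constant, for the probability of waiting and for the mean queue length. Theorem~\ref{th:profile} evaluates a class of queue-dependent rules that contains an asymptotically optimal one. Theorem~\ref{th:AGR} identifies the limit of the cost function of \cite{AGR} and of its minimizer. Finally, Proposition~\ref{pr:comp} shows that starting a server for \emph{every} unfortunate job, as all the rules of \cite{AGR} do, multiplies the excess cost by a factor of order at least $\lambda^{1/6}/\log\lambda$.

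\subsection{Organization}

Section~\ref{sec:frame} defines the model and the optimization problem. Section~\ref{sec:main} presents the optimal rule and our main results. Section~\ref{sec:app} treats the rule of \cite{AGR}. All proofs are in the Appendix.

\section{Framework}\label{sec:frame}

\subsection{System Description}

We use the system of \cite{AGR}. Each of $N$ servers is cold, initializing, idle or busy. Jobs arrive as a Poisson process of rate $\lambda$. Service, initialization and expiration times are independent and exponential, with rates $\mu$, $\beta$ and $\gamma$.

An arriving job takes an idle server if there is one. Otherwise it joins a central queue, unless the system already holds $N$ jobs, in which case it is rejected. A server that completes a service or an initialization takes a waiting job if there is one, and otherwise becomes idle. An idle server becomes cold when it expires. Initializations are never cancelled.

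\subsection{Markov Model}

Let $I,B,Z$ be the numbers of idle, busy and initializing servers, and let $Q$ be the number of waiting jobs. These are $x_1,\dots,x_4$ in \cite{AGR}. They satisfy $I+B+Z\le N$, $Q\le Z$ and $IQ=0$. The increments of $(I,B,Z,Q)$ are
\[
\begin{array}{llll}
\text{arrival} & \text{rate }\lambda & (-1,1,0,0)\text{ if }I>0, & (0,0,n,1)\text{ if }I=0,\ B+Q<N,\\
\text{service} & \text{rate }\mu B & (1,-1,0,0)\text{ if }Q=0, & (0,0,0,-1)\text{ if }Q>0,\\
\text{initialization} & \text{rate }\beta Z & (1,0,-1,0)\text{ if }Q=0, & (0,1,-1,-1)\text{ if }Q>0,\\
\text{expiration} & \text{rate }\gamma I & (-1,0,0,0), &
\end{array}
\]
where $n$ is the number of servers started.

\begin{definition}
A \emph{reactive rule} chooses $n\ge0$ at each accepted unfortunate arrival, as a possibly randomized function of the past, so that afterwards $Q\le Z\le N-B$. It may know all the model parameters.
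\end{definition}

The choice $n=0$ binds the new job to a server that is already initializing. We call $Z-Q$ the \emph{reserve}.

\subsection{Stochastic Optimization Problem}

For a process $X$, write $\bar X=\limsup_{t\to\infty}t^{-1}\int_0^t\E X_u\,du$. The initial state is arbitrary. Our delay metrics are
\[
d_0=\overline{\I{I=0}},\qquad d_1=\bar Q .
\]
Since arrivals are Poisson, $d_0$ is the fraction of unfortunate jobs. Up to a negligible fraction of rejections, $d_1/\lambda$ is the mean waiting time.

If $A_t$ counts the servers started in $(0,t]$, flow balance gives
\begin{equation}\label{eq:flow}
\E A_t=\beta\int_0^t\E Z_u\,du+O(N)=\gamma\int_0^t\E I_u\,du+O(N).
\end{equation}
Thus the energy spent on idling and initializing is proportional to $\bar I$, and the problem is to find
\[
d_k^*(b)=\inf\{d_k:\ \text{reactive rules with }\bar I\le b\},\qquad k\in\{0,1\}.
\]
We fix $\mu,\beta,\gamma>0$ and a load $\rho\in(0,1)$, and let $N\to\infty$ with $\lambda=\rho\mu N$. We put
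\[
R=\lambda/\mu,\qquad \alpha=\min(\beta,\gamma),
\]
and write $u\ll u'$ for $u/u'\to0$ and $u\sim u'$ for $u/u'\to1$.

\section{An Optimal Reactive Auto-scaling Algorithm}\label{sec:main}

\subsection{Description of the Algorithm}

A \emph{scale} is a sequence $\Theta$ with $\sqrt\lambda\ll\Theta\ll\lambda$. With it we associate
\begin{equation}\label{eq:scale}
s=\Theta/\sqrt\lambda\to\infty,\qquad h=\beta\Theta/\lambda\to0,\qquad v=\lambda h^2=\beta^2s^2 .
\end{equation}
A \emph{profile} is a nondecreasing $C^1$ function $f:[0,\infty)\to(0,\infty)$ of at most linear growth.

\begin{definition}[Rule $\mathsf R(\Theta,f)$]
When an unfortunate job has joined the queue, set
\[
Z\leftarrow\min\big\{N-B,\ \max\big(Z,\ Q+\lceil\Theta f(hQ)\rceil\big)\big\}.
\]
\end{definition}

In words, the reserve is topped up to a level that depends on the current queue.

We now define the optimal profiles. Let $g_k(y)=y^k\I{y\ge0}$, with $g_0(0)=1$, and let $G_k(y)=(y^+)^{k+1}/(k+1)$. Let $\psi_k$ solve $4\psi''=G_k\psi$ on $[0,\infty)$ with $\psi(0)=1$ and $\psi(\infty)=0$, and put
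\[
\phi_k=-2\psi_k'/\psi_k .
\]
In particular,
\[
\phi_0(y)=-2^{1/3}\,\frac{\mathrm{Ai}'(4^{-1/3}y)}{\mathrm{Ai}(4^{-1/3}y)} .
\]
In general, $\psi_k$ is proportional to $\sqrt y\,K_\nu\big(\nu y^{1/(2\nu)}/\sqrt{k+1}\big)$, where $\nu=1/(k+3)$ and $K_\nu$ is the modified Bessel function. The differential equation and the standard expansions of $K_\nu$ give $\phi_k>0$ and
\begin{equation}\label{eq:ric}
2\phi_k'=\phi_k^2-G_k,\qquad \lim_{y\to\infty}\frac{\phi_k(y)}{\sqrt{G_k(y)}}=1,\qquad
\phi_k(0)=2\Big(\frac{\nu^2}{4(k+1)}\Big)^{\nu}\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)} .
\end{equation}
Moreover $\phi_k'>0$. Indeed, $2\phi_k''=2\phi_k\phi_k'-g_k$. If $\phi_k'\le0$ at some point, then $\phi_k'\le0$ and $2\phi_k''\le-g_k$ from that point on, which contradicts $\phi_k>0$. Hence $\phi_k$ is a profile.

\subsection{Optimality Results}

\begin{theorem}\label{th:main}
Let $k\in\{0,1\}$ and $\sqrt\lambda\ll b\ll\lambda/\log\lambda$. Then
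\begin{equation}\label{eq:main}
d_k^*(b)\sim\kappa_k\,\frac{\lambda^{k+1}}{(\beta\gamma b)^{k+2}}
\left(\frac{\alpha}{\log(b/\sqrt\lambda)}\right)^{k+3},
\end{equation}
where
\[
\kappa_0=\frac{64}{9}\Big(\frac{\Gamma(2/3)}{\Gamma(1/3)}\Big)^3\approx0.918,\qquad
\kappa_1=54\Big(\frac{\Gamma(3/4)}{\Gamma(1/4)}\Big)^4\approx0.705 .
\]
The optimum is attained asymptotically by $\mathsf R(\Theta,\phi_k)$ for a scale
\begin{equation}\label{eq:Theta}
\Theta\sim\frac{k+3}{2(k+2)\phi_k(0)}\,\frac{\gamma b}{\alpha}\,\log\frac b{\sqrt\lambda}.
\end{equation}
\end{theorem}

Achievability follows from the next result, which evaluates every profile.

\begin{theorem}\label{th:profile}
Let $\Theta$ be a scale, $f$ a profile and $S(y)=\exp(-\int_0^yf)$. Under $\mathsf R(\Theta,f)$,
\[
\bar I\sim\frac{\alpha\Theta}{\gamma\log s}\int_0^\infty f^2S\,dy,\qquad
d_k\sim\frac{\alpha}{\lambda h^{k+2}\log s}\int_0^\infty G_kS\,dy .
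\]
\end{theorem}

For $f\equiv1$ all these integrals equal $1$, which gives the following.

\begin{corollary}
A constant reserve with $\bar I\sim b$ achieves the right-hand side of \eqref{eq:main} with $\kappa_k$ replaced by $1$. It exceeds the optimum by the factors $1/\kappa_0\approx1.09$ and $1/\kappa_1\approx1.42$.
\end{corollary}

\begin{remark}
Theorem~\ref{th:main} measures the price of reactivity. If $R+x\sqrt\lambda$ servers are kept permanently on, the limiting probability of waiting has a Gaussian tail in $x$ \cite{HW}. With the same mean number of idle servers, the best reactive rule only achieves the order $1/(x^2\log^3x)$. Neither $\mu$ nor $\rho$ appears in \eqref{eq:main}.
\end{remark}

\begin{remark}
Our results are first-order asymptotics, and we prove no rate of convergence. Because of the logarithms, convergence should be expected to be slow. The exponential initialization time matters, since it makes capacity arrive at rate $\beta Z$ as soon as a burst begins. Deterministic initialization times are not covered.
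\end{remark}

\section{Application to Per-Request Auto-scaling}\label{sec:app}

\subsection{The Limit Cost Function and its Minimizer}

Algorithm~1 of \cite{AGR}, with the scale-up function of its Section~IV-D, starts one server for each unfortunate job and also tops up the reserve. In our notation, it is the rule
\[
\mathsf P(\theta):\qquad Z\leftarrow\min\big\{N-B,\ \max(Z+1,\ Q+\hat\theta)\big\},
\]
where $\hat\theta$ is a randomized rounding of $\theta\ge0$. The usual rule is $\mathsf P(0)$. For fixed positive weights, the cost $\mathcal C$ of a rule is the long-run average of
\[
w_1I+w_2B+w_3Z+w_4Q+w_{\rm rej}\I{B+Q=N}.
\]
We write $\mathcal C(\theta)$ for the cost of $\mathsf P(\theta)$. The term $w_2R$ pays for useful work, and we call $\mathcal C-w_2R$ the \emph{excess cost}.

Let $\mathcal B$ be the area under a standard Brownian excursion of length one. For $\vartheta\ge0$, define
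\begin{equation}\label{eq:Psi}
\Psi(\vartheta)=\int_0^\infty\chi(t)\,e^{-((\vartheta+t)^3-\vartheta^3)/12}\,dt,\qquad
\chi(t)=\frac1{\sqrt{2\pi}}\,\E\big[\mathcal B\,e^{t^{3/2}\mathcal B/\sqrt2}\big].
\end{equation}

\begin{theorem}\label{th:AGR}
Let $\Theta=(\lambda/\beta)^{2/3}$.
\begin{enumerate}
\item[(a)] If $\theta/\Theta\to\vartheta\in[0,\infty)$, then under $\mathsf P(\theta)$,
\[
\lambda d_0\sim\frac{6\alpha\Theta}{\log\lambda}\Psi(\vartheta),\qquad
\gamma\bar I\sim\frac{6\alpha\Theta}{\log\lambda}\big(\vartheta+\Psi(\vartheta)\big),\qquad
\mathcal C(\theta)-w_2R\sim\Big(\frac{w_1}\gamma+\frac{w_3}\beta\Big)\gamma\bar I .
\]
\item[(b)] $\Psi$ is finite, strictly decreasing and strictly convex, and $\Psi'(0)<-1$. Hence $\vartheta+\Psi(\vartheta)$ has a unique minimizer $\vartheta^*$, and $\vartheta^*>0$.
\item[(c)] Every minimizer $\theta^*$ of $\mathcal C(\theta)$ satisfies $\theta^*\sim\vartheta^*(\lambda/\beta)^{2/3}$.
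\end{enumerate}
\end{theorem}

Part (b) establishes, for the limit cost, the convexity and uniqueness observed numerically in \cite{AGR}. It also shows that extra servers need not cost energy, contrary to the premise of that work. For $0<\vartheta\le\vartheta^*$ and large $N$, each of $\bar I$, $\bar Z$ and $d_0$ is smaller than under $\mathsf P(0)$. The reserve shortens the burst, and the starts that this avoids outnumber the reserve itself.

A coarse quadrature of \eqref{eq:Psi}, not used in any proof, gives $\vartheta^*\approx0.44$, $\Psi(0)\approx1.48$ and $\Psi(\vartheta^*)\approx0.88$. This is a saving of about $11\%$ in excess cost and about $40\%$ in unfortunate jobs.

\subsection{Comparing with Rules without Compulsory Starts}

\begin{proposition}\label{pr:comp}
There is $c>0$ such that, for large $N$, every reactive rule that starts a server at each unfortunate arrival at which a cold server exists has excess cost at least $c\lambda^{2/3}/\log\lambda$. The rule $Z\leftarrow\max(Z,Q)$ has excess cost $O(\sqrt\lambda)$.
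\end{proposition}

For the cost $\mathcal C$ in a large system, binding jobs to servers that are already initializing therefore gains more than any tuning of $\theta$.

\appendices
\section{Proof of our Main Results}

The proof is divided into the following steps.
\begin{enumerate}
\item We bound, for every rule, the fluctuations of $B$ and $Q$ and the length of a pause.
\item We bound from below, for every rule, the cost of a burst.
\item For $\mathsf R$ and $\mathsf P$, we show that the long-run cost is asymptotic to the mean cost of a Brownian burst divided by $\alpha^{-1}\log s$.
\item We compute these mean costs and conclude.
\end{enumerate}

Throughout, let
\[
J=B+Q,\qquad Y=Q-I,\qquad H=|J-R|+Q,
\]
so that $|B-R|\le H$. The process $Y$ jumps by $+1$ at rate $\lambda\I{J<N}+\gamma I$ and by $-1$ at rate $\mu B+\beta Z$. Servers are started only at jumps that leave $Y\ge1$. Given a scale, with the notation \eqref{eq:scale}, let
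\[
y_t=hY_t,\qquad z_t=Z_t/\Theta,\qquad a_t=A_t/\Theta,\qquad \ell^k_t=v\int_0^tg_k(y_u)\,du .
\]
For a sum $\Lambda$ of some of $a,\ell^0,\ell^1$, put $\operatorname{rate}(\Lambda)=\limsup_{t\to\infty}\E\Lambda_t/t$. By \eqref{eq:flow},
\begin{equation}\label{eq:rates}
\operatorname{rate}(a)=\gamma\bar I/\Theta=\beta\bar Z/\Theta,\qquad \operatorname{rate}(\ell^k)=vh^kd_k .
\end{equation}
A sequence of initial states is \emph{fresh} if $I_0=0$, $y_0\to0$ and $Z_0+H_0=o(\Theta)$.

We write $\Lg$ for the drift of a function of the state and $\|\cdot\|_m$ for the $L^m$ norm. The positive constants $c,C$ do not depend on $N$ and may change from line to line. The total jump rate is at most $C\lambda$. Conditionally on the past, the continuation of a reactive rule is a reactive rule, so estimates that are uniform over rules may be restarted at stopping times.

\subsection{Estimates Valid for Every Rule}

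\begin{lemma}\label{le:mom}
For each integer $m\ge1$ there are $c,C$ such that, for every rule, initial state, $t\ge0$ and $r>0$,
\[
\E H_t^{2m}\le C\big(e^{-ct}H_0^{2m}+\lambda^m\big),\qquad
\Pb\Big(\max_{[0,t]}H>r\Big)\le C\,\frac{H_0^{2m}+(1+t)\lambda^m}{r^{2m}} .
\]
Consequently, $\limsup_{t\to\infty}\|\max_{[t,t+1]}H\|_m\le C\sqrt\lambda$.
\end{lemma}

\begin{proof}
Let $D=J-\lceil R\rceil$ and $\Delta=(\lceil R\rceil-B-I)^+$. Then $\Delta\le Q+D^-$. If $\Delta I>0$, then $Q=0$ and $\Delta+I=D^-$. If $Q>0$, then $I=0$ and $\lambda-\mu B\le\mu\Delta$. Rejections occur only when $D\ge0$. We use these facts, $Z\ge Q$, and the inequality $((u+j)^+)^2\le(u^+)^2+2u^+j+j^2$ to obtain
\begin{align*}
\Lg D^2&\le2D(\lambda-\mu B)+C\lambda\le-\mu D^2+\mu Q^2+C\lambda,\\
\Lg Q^2&\le2Q(\lambda-\mu B-\beta Z)+C\lambda\le2\mu Q\Delta-2\beta Q^2+C\lambda,\\
\Lg\Delta^2&\le2\Delta(\gamma I-\beta Z)+C\lambda\le2\gamma(D^-)^2-2\beta Q\Delta+C\lambda,\\
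\Lg(D^-)^2&\le2D^-(\mu B-\lambda)+C\lambda\le-2\mu(D^-)^2+C\lambda .
\end{align*}
The function
\[
F=\lambda+D^2+\frac\mu\beta Q^2+\frac{\mu^2}{\beta^2}\Delta^2+\frac{\mu\gamma}{\beta^2}(D^-)^2
\]
is within constant factors of $\lambda+H^2$, and $\Lg F\le-\mu D^2-\mu Q^2+C\lambda\le-cF+C\lambda$. Its jumps are at most $C\sqrt F$. Taylor's formula and Young's inequality give
\[
\Lg F^m\le mF^{m-1}\Lg F+C\lambda F^{m-1}\le-cF^m+C\lambda^m .
\]
The first bound follows from Gronwall's lemma. The second is the maximal inequality for the nonnegative supermartingale $F_u^m+C\lambda^m(t-u)$, $u\le t$.
\end{proof}

\begin{lemma}\label{le:pause}
Fix $\eps,M_0>0$ and let $\tau=\inf\{t:I_t=0\}$. Uniformly over rules and over initial states with $I_0+Z_0\le\Theta$ and $H_0\le M_0\sqrt\lambda$,
\[
\Pb\big(\tau>(1+\eps)\alpha^{-1}\log s\big)\to0 .
\]
\end{lemma}

\begin{proof}
No server is started before $\tau$, so $\E[Z_t;\tau>t]\le\Theta e^{-\beta t}$. By Lemma~\ref{le:mom}, $\E H_t\le C\sqrt\lambda$. The function $i(t)=\E I_{t\wedge\tau}=\E[I_t;\tau>t]$ therefore satisfies
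\[
i'(t)=\E[\mu B_t-\lambda+\beta Z_t-\gamma I_t;\tau>t]\le C\sqrt\lambda+\beta\Theta e^{-\beta t}-\gamma i(t),
\]
so $i(t)\le\Theta(1+\beta t)e^{-\alpha t}+C\sqrt\lambda$. Hence
\[
\E[I_t+Z_t+H_t;\tau>t]\le C\sqrt\lambda\qquad\text{for }t\ge t_1:=(1+\eps/2)\alpha^{-1}\log s .
\]

Let $\mathcal K=\{I>0,\ I+Z+H\le M\sqrt\lambda\}$. Before $\tau$, the sum $I+B+Z$ does not increase and $B$ coincides with an $M/M/\infty$ queue. From a state in $\mathcal K$, we thus have $\tau\le1$ whenever that queue is at least $R+M\sqrt\lambda$ at time $1$. Its value at time $1$ is the sum of independent $\mathrm{Bin}(B_0,e^{-\mu})$ and $\mathrm{Poisson}(R(1-e^{-\mu}))$ variables, with $B_0\ge R-M\sqrt\lambda$. By the central limit theorem, this event has probability at least some $q_M>0$ for large $N$.

The expected time spent in $\mathcal K$ before $\tau$ is therefore at most $1/q_M$. By Markov's inequality,
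\[
u\,\Pb(\tau>t_1+u)\le\int_{t_1}^{t_1+u}\Pb(\tau>t)\,dt\le\frac1{q_M}+\frac{Cu}M .
\]
Take $u=\eps(2\alpha)^{-1}\log s$, let $N\to\infty$, and then let $M\to\infty$.
\end{proof}

\begin{lemma}\label{le:avg}
Consider rules with $\bar I=o(\Theta)$ and $h^kd_k\to0$ for some $k\in\{0,1\}$. Let $w\ge0$. Suppose that $\liminf_N\E\Lambda_1\ge w$ for all fresh initial states and all continuations of these rules. Then $\operatorname{rate}(\Lambda)\ge(w-o(1))\,\alpha/\log s$.
\end{lemma}

\begin{proof}
Choose $\delta_N\to0$ with $\delta_N\ge s^{-1/2}$, $\bar I=o(\delta_N\Theta)$ and $h^kd_k=o(\delta_N)$. Call a state \emph{typical} if
\[
y\le\delta_N,\qquad I+Z\le\delta_N\Theta,\qquad H\le M_0\sqrt\lambda .
\]
By Markov's inequality, \eqref{eq:flow} and Lemma~\ref{le:mom}, the long-run expected fraction of atypical time is at most $C/M_0+o(1)$.

Start from a typical state. By Lemmas~\ref{le:mom} and~\ref{le:pause}, with probability $1-o(1)$ we have $\tau\le(1+\eps)\alpha^{-1}\log s$ and $H_\tau\le\delta_N\Theta$. The state at $\tau$ is then fresh. So, with $T=1+(1+\eps)\alpha^{-1}\log s$, uniformly in $u$,
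\[
\E[\Lambda_{u+T}-\Lambda_u]\ge(w-o(1))\,\Pb(\text{the state at time $u$ is typical}).
\]
Integrate over $u\in[0,t]$ and use $\int_0^t(\Lambda_{u+T}-\Lambda_u)\,du\le T\Lambda_{t+T}$. Then let $t\to\infty$, $N\to\infty$, $M_0\to\infty$ and $\eps\to0$, in this order.
\end{proof}

\subsection{The Least Cost of a Burst}

Fix $k$ and write $g,G,\phi,\ell$ for $g_k,G_k,\phi_k,\ell^k$. For $y\in\mathbb R$ and $z>0$, define
\begin{equation}\label{eq:V}
V(y,z)=\int_{y^+}^\infty e^{-z(u-y)}\Big[G(u)-\big((\phi(u)-z)^+\big)^2\Big]du .
\end{equation}
On each of the regions $y\ge0$ and $y\le0$, the derivatives $V_y$ and $V_{yy}$ are jointly continuous. They are one-sided at $y=0$.

\begin{lemma}\label{le:V}
The function $V$ has the following properties.
\begin{enumerate}
\item[(i)] $V(y,z)=2\phi(y)-z$ if $y\ge0$ and $z\le\phi(y)$. Also, $V(y,z)=e^{zy}V(0,z)$ if $y\le0$.
\item[(ii)] $V$ is positive and increasing in $y$. For $y\ge0$, $V(y,z)+z$ is nondecreasing in $z$.
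\item[(iii)] $V_{yy}-zV_y+g\ge0$ for $y\ne0$, and $V_y(0+,z)\ge V_y(0-,z)$.
\item[(iv)] $V\le C(1+y^+)$. If $z\ge\phi(0)$, then also $V\le C(1+y^+)^{k+1}/z$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:ric}, the derivative in $u$ of $-e^{-zu}(2\phi(u)-z)$ is $e^{-zu}[G(u)-(\phi(u)-z)^2]$. Since $\phi$ is increasing, this gives the first part of (i). The second part is immediate from \eqref{eq:V}.

For $y>0$, we have $V_y=zV-G+((\phi-z)^+)^2$. Differentiating, and using $V_y=2\phi'$ where $\phi\ge z$, we get
\begin{equation}\label{eq:Vyy}
V_{yy}=\max(z,\phi)\,V_y-g .
\end{equation}
Take $y'>y$ with $\phi(y')\ge z$. Solving \eqref{eq:Vyy} backwards from $y'$ gives
\[
V_y(y,z)=2\phi'(y')\,e^{-\int_y^{y'}\max(z,\phi)}+\int_y^{y'}g(u)\,e^{-\int_y^u\max(z,\phi)}\,du .
\]
So $V_y$ is positive and nonincreasing in $z$. It follows that $V(y,z)+z=2\phi(y')-\int_y^{y'}V_y(u,z)\,du$ is nondecreasing in $z$. We have $V(0,z)>0$ by (i) if $z\le\phi(0)$, and by $zV(0,z)=V_y(0+,z)$ otherwise. This proves (ii).

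Part (iii) follows from \eqref{eq:Vyy}, from (i), and from $V_y(0+,z)-V_y(0-,z)=((\phi(0)-z)^+)^2$.

Dropping the negative term in \eqref{eq:V} gives the second bound in (iv). For the first, it suffices to take $y\ge0$. Use (i) if $z\le\phi(y)$. Otherwise use the second bound and $z>\phi(y)\ge c(1+y)^{(k+1)/2}$.
\end{proof}

\begin{proposition}\label{pr:lower}
For all fresh initial states and all reactive rules, $\liminf_N\E[a_1+\ell_1]\ge2\phi(0)$.
\end{proposition}

\begin{proof}
We may assume that $\E\ell_1\le2\phi(0)$. By Lemma~\ref{le:mom}, there is $\delta_N\to0$ with $\Pb(\max_{[0,1]}H>\delta_N\Theta)\to0$. Fix $\delta\in(0,\phi(0))$ and large $L_1,L_2,L_3$. Let $\hat z_t=\min(\delta+a_t,L_3)$, and let $\sigma$ be the first time at which one of the following holds:
\[
y_t\le-L_1,\qquad y_t\ge L_2,\qquad\hat z_t=L_3,\qquad H_t>\delta_N\Theta,\qquad t=1 .
\]
Before $\sigma$, and for large $N$, there are no rejections and $I\le L_1/h=o(\Theta)$. So the upward rate of $Y$ lies in $[\lambda,\lambda+o(\Theta)]$. Since $Z_t\le Z_0+A_t$, the downward rate lies in $[\lambda-o(\Theta),\lambda+\beta\Theta\hat z]$. Recall that $\beta\Theta h=v$.

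These bounds give, before $\sigma$,
\[
\Lg e^{-y}\ge\tfrac12ve^{-y},\qquad \Lg(y^+)^{k+2}\le v\,(6g(y)+o(1)).
\]
By Dynkin's formula, the first implies $v\,\E\sigma=O(1)$, so that $\Pb(\sigma=1)\to0$. The second then implies
\begin{equation}\label{eq:top}
L_2^{k+2}\,\Pb(y_\sigma\ge L_2)\le12\phi(0)+o(1).
\end{equation}

Uniformly over $y\in h\mathbb Z\cap[-L_1,L_2]$ and $z\in[\delta,L_3]$, we have
\begin{equation}\label{eq:disc}
\frac{V(y+h,z)-2V(y,z)+V(y-h,z)}{h^2}-z\,\frac{V(y,z)-V(y-h,z)}h+g(y)\ge-o(1).
\end{equation}
For $y\ne0$, this is Taylor's formula and Lemma~\ref{le:V}(iii). At $y=0$, the jump of $V_y$ contributes a nonnegative term, and $\frac12(V_{yy}(0+,z)+V_{yy}(0-,z))\ge zV_y(0-,z)-g(0)$.

By Lemma~\ref{le:V}(ii), replacing the two jump rates by $\lambda$ and $\lambda+\beta\Theta\hat z$ can only lower the drift of $V$, and starting servers cannot lower $V+\hat z$. So \eqref{eq:disc} shows that $V(y,\hat z)+\hat z+\ell$ has drift at least $-o(v)$ before $\sigma$. As $v\,\E\sigma=O(1)$,
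\[
\E[a_1+\ell_1]\ge\E[\hat z_\sigma-\delta+\ell_\sigma]\ge V(y_0,\delta)-\E V(y_\sigma,\hat z_\sigma)-o(1).
\]
Here $V(y_0,\delta)\to2\phi(0)-\delta$. The last two ways of stopping have vanishing probability. For the first three, Lemma~\ref{le:V}(i), (iv) and \eqref{eq:top} give
\[
\limsup_N\E V(y_\sigma,\hat z_\sigma)\le C\big(e^{-\delta L_1}+1/L_2+L_2^2/L_3\big),
\]
with $C$ independent of $\delta$ and the $L_i$. Let $L_3\to\infty$, then $L_1,L_2\to\infty$, and then $\delta\to0$.
\end{proof}

\subsection{Reduction to One Burst for the Rules $\mathsf R$ and $\mathsf P$}

We treat two cases together:
\begin{itemize}
\item[(R)] the rule $\mathsf R(\Theta,f)$, with any scale;
\item[(P)] the rule $\mathsf P(\theta)$, with $\Theta=(\lambda/\beta)^{2/3}$ and $\theta/\Theta\to\vartheta<\infty$. Here $\Theta=h^{-2}$.
\end{itemize}
For a standard Brownian motion $W$, the \emph{Brownian burst} is the solution of
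\begin{equation}\label{eq:sde}
\tilde y_u=\sqrt2\,W_u-\int_0^u\tilde z_r\,dr,\qquad
\tilde\ell^k_u=\int_0^ug_k(\tilde y_r)\,dr,\qquad
\tilde z_u=\begin{cases}f(\max_{[0,u]}\tilde y)&\text{in case (R)},\\ \vartheta+\tilde\ell^0_u&\text{in case (P)}.\end{cases}
\end{equation}
The drift is a nonanticipating functional of at most linear growth. By Girsanov's theorem \cite[Section~5.3.B]{KS}, there is a solution, unique in law, and its law is equivalent to that of $\sqrt2W$ on bounded intervals. In particular, $\tilde z$ is nondecreasing and positive for $u>0$, so $\tilde y_u\to-\infty$ almost surely. We set $\tilde a=\tilde z$.

\begin{proposition}\label{pr:red}
In both cases, for $\Lambda\in\{a,\ell^0,\ell^1\}$, we have $\operatorname{rate}(\Lambda)\cdot\alpha^{-1}\log s\to\E\tilde\Lambda_\infty$.
\end{proposition}

The proof uses three lemmas.

\begin{lemma}\label{le:weak}
From fresh initial states, and for each $u>0$, the vector $(y,z,a,\ell^0,\ell^1)$ at time $u/v$ converges in law to $(\tilde y,\tilde z,\tilde a,\tilde\ell^0,\tilde\ell^1)$ at time $u$.
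\end{lemma}

\begin{proof}
Let $U$ count unfortunate arrivals, and take $\delta_N$ as in the proof of Proposition~\ref{pr:lower}. Stop when $|y|\ge L$, $h^2U\ge L$ or $H>\delta_N\Theta$. Until then $I+Q=o(\Theta)$ and $Z=O(\Theta)$, no job is rejected, and the bound $N-B$ in the rules is inactive. Hence
\[
y_{u/v}=y_0+m_u-\int_0^u\big(z_{r/v}+o(1)\big)dr,
\]
where $m$ is a martingale with jumps of size $h$ and $d\langle m\rangle_u=(2+o(1))\,du$. By the martingale central limit theorem \cite[Theorem~7.1.4]{EK}, $m$ converges to $\sqrt2W$. So the processes $y_{\cdot/v}$ are tight, and every limit is $\sqrt2W$ plus a bounded drift.

Such a limit spends zero time at $0$ and takes positive values immediately. The first fact shows that $\ell^0$ and $\ell^1$ converge jointly with $y$. The martingale $h^2U-\ell^0$ has variance at most $h^2u$ at time $u/v$, so it vanishes. With the second fact, this shows that the first unfortunate arrival occurs at a time $o(1/v)$.

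The expected number of initializations completed by time $u/v$ is $O(\Theta/v)$, so $z-a\to0$. Before the first unfortunate arrival, $z=o(1)$. After it, the definitions of the rules give $z=f(\max y)+o(1)$ in case (R), and $z=\vartheta+h^2U+o(1)$ in case (P). These errors vanish uniformly in probability. Every limit thus solves \eqref{eq:sde} up to the stopping time. Uniqueness in law, and $L\to\infty$, complete the proof.
\end{proof}

Fix $\eps\in(0,1)$ and set
\[
\eta=s^{\eps/4}\sqrt\lambda,\qquad \zeta=\inf\{t:H_t>\eta\},\qquad T=(1-\eps)\alpha^{-1}\log s .
\]
Before $\zeta$, and for large $N$, there are no rejections, $|\mu B-\lambda|=o(\Theta)$, and $N-B\gg\Theta$.

We will use the following estimate twice. Fix $\xi>0$. If $H\le\eta$ and $Z\ge3\xi\Theta$, then
\[
\Lg e^{\xi y}\le ve^{\xi y}\big(\xi^2-3\xi^2+o(1)\big)+2\gamma\xi\,y^-e^{\xi y}\le-v\xi^2e^{\xi y}+e^{-\xi s/2}
\]
for large $N$. For the last step, distinguish $y^-\le s$, where $y^-=o(v)$, from $y^->s$. Let $\sigma\le\sigma'\le2\wedge\zeta$ be stopping times such that $Z\ge3\xi\Theta$ on $[\sigma,\sigma')$. Apply Gronwall's lemma up to time $\sigma+u/v$ and the maximal inequality afterwards. For $r,u\ge0$, this gives
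\begin{equation}\label{eq:esc}
\Pb\big(y_t\ge r\text{ for some }t\in[\sigma+u/v,\sigma']\ \big|\ \mathcal F_\sigma\big)\le e^{-\xi r}\big(e^{\xi y_\sigma-\xi^2u}+2e^{-\xi s/2}\big).
\end{equation}

\begin{lemma}\label{le:ui}
For each $m\ge2$, uniformly over initial states with $H_0\le\eta$,
\begin{equation}\label{eq:ui}
\Big\|\max_{[0,2\wedge\zeta]}y^+\Big\|_m+\big\|\ell^0_{2\wedge\zeta}\big\|_m\le C(1+y_0^+).
\end{equation}
Moreover, for every initial state and every stopping time $\sigma\le2$,
\begin{equation}\label{eq:spawn}
\|a_\sigma\|_2\le C\Big(1+\Big\|\max_{[0,\sigma]}y^+\Big\|_2+\|\ell^0_\sigma\|_2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $c_0=f(0)$ in case (R) and $c_0=1$ in case (P). Let $\sigma$ be the first time that $Z_0+A_t\ge c_0\Theta$, capped at $2\wedge\zeta$. In both cases, at most $n_0=\lceil h^{-2}\rceil$ unfortunate jobs arrive by time $\sigma$.

Consider the clock that runs only while $I=0$. In this clock, unfortunate arrivals are Poisson with rate $\lambda$. So $\ell^0_\sigma$ is at most $h^2$ times a sum of $n_0$ standard exponential variables, and $\|\ell^0_\sigma\|_m\le C$. In the same clock, $Q$ is dominated by an $M/M/1$ queue with service rate $\lambda(1-h)$. Lindley's recursion gives
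\[
\max_{[0,\sigma]}Q\le Q_0+2+2\max_{n\le n_0}|\Sigma_n|,
\]
where $\Sigma$ is a random walk whose steps are one minus a geometric variable of mean $1-h$. These steps have mean $h$ and bounded moments. Burkholder's inequality gives $\|\max_{[0,\sigma]}y^+\|_m\le y_0^++C$.

If $\sigma<2\wedge\zeta$, consider the first $\lceil c_0\Theta\rceil$ initializations, counting those in progress at time $0$. Their remaining durations exceed $2$ independently with probability $e^{-2\beta}$. Put $\xi=c_0e^{-2\beta}/6$. Outside an event of probability at most $e^{-c\Theta}\le e^{-cs}$, we have $Z\ge3\xi\Theta$ on $[\sigma,2]$.

Apply \eqref{eq:esc} up to the first time after $\sigma$ at which this inequality fails, capped at $2\wedge\zeta$. Up to an additive error $Ce^{-cs}$, the later maximum of $y$ exceeds $y_\sigma^++r$ with probability at most $e^{-\xi r}$. Up to the same error, $\ell^0_{2\wedge\zeta}-\ell^0_\sigma$ exceeds $y_\sigma^+/\xi+r$ with probability at most $e^{-\xi^2r}$. Both quantities are deterministically at most $Cs^2$, so the errors do not affect the moments. This proves \eqref{eq:ui}.

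We turn to \eqref{eq:spawn}. In case (P), call the first server started at each arrival \emph{compulsory}. There are at most $U_\sigma$ of these, and $U$ has compensator $\Theta\ell^0$. Call all other started servers \emph{extra}, in both cases. Just after an extra server is started, $Z$ is at most $M=C\Theta(1+\max_{[0,\sigma]}y^+)$. So at any time up to $\sigma$, at most $M$ extra servers are initializing. The number of extra servers that have finished initializing then has compensator at most $2\beta M$. Finally, a counting process with continuous compensator $X$ has $L^2$ norm at most $\|X\|_2+(\E X)^{1/2}$.
\end{proof}

\begin{lemma}\label{le:win}
Let $Y_0=0$ and $\Lambda\in\{a,\ell^0,\ell^1\}$.
\begin{enumerate}
\item[(i)] $\|\Lambda_{2\wedge\zeta}\|_2\le C$, uniformly in the initial state.
\item[(ii)] If $Z_0=o(\Theta)$, then $\limsup_N\E\Lambda_{2\wedge\zeta}\le\E\tilde\Lambda_\infty$.
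\item[(iii)] $\Pb(\zeta>T\text{ and }Y_t\ge0\text{ for some }t\in[1,T])\to0$, uniformly in the initial state.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $H_0\le\eta$, as otherwise $\zeta=0$. Part (i) follows from Lemma~\ref{le:ui} and $\ell^1\le\ell^0\max y^+$.

In (ii), the initial states are fresh. Let $\mathcal A_u$ be the event that $Y_t\ge0$ for some $t\in[u/v,2\wedge\zeta]$. Suppose that $z_{u/v}>\delta$ and $y_{u/v}<-\delta^{-2}$, and put $\xi=\delta e^{-2\beta}/6$. With probability $1-o(1)$, $Z$ then stays above $3\xi\Theta$ until time $2$. By \eqref{eq:esc} and Lemma~\ref{le:weak},
\[
\limsup_N\Pb(\mathcal A_u)\le\Pb(\tilde z_u\le\delta)+\Pb(\tilde y_u\ge-\delta^{-2})+e^{-\xi/\delta^2}.
\]
Letting $u\to\infty$ and then $\delta\to0$ gives $\lim_{u\to\infty}\limsup_N\Pb(\mathcal A_u)=0$. Outside $\mathcal A_u$, we have $\Lambda_{2\wedge\zeta}\le\Lambda_{u/v}$. Hence, by (i),
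\[
\E\Lambda_{2\wedge\zeta}\le\E[\Lambda_{u/v}\wedge r]+r\,\Pb(\mathcal A_u)+C/r .
\]
Let $N$, $u$ and $r$ tend to infinity, in this order.

For (iii), let $\sigma=\inf\{t:Z_t\ge s^{-\eps/4}\Theta\}$. Any sequence of initial states with $\sigma>0$ is fresh. Since $\tilde z_1>0$, Lemma~\ref{le:weak} gives $\Pb(\sigma\le1/2)\to1$ uniformly. Before $\zeta$, the identity $I=Q-Y$ gives
\[
dY=(-\gamma Y-\beta Z+O(\eta))\,dt+dM,\qquad dZ=-\beta Z\,dt+dA+dM',
\]
where the martingales $M,M'$ have predictable variations at most $C\lambda t$. By Doob's inequality, $\max_{[0,T]}(|M|+|M'|)\le\eta$ with probability $1-O(T\lambda/\eta^2)\to1$.

Assume these two events and $\zeta>T$. Variation of constants gives $Z_t\ge Z_\sigma e^{-\beta(t-\sigma)}-C\eta$ on $[\sigma,T]$. Then, for $1\le t\le T$,
\[
Y_t\le C\eta-\beta Z_\sigma\int_0^{t-\sigma}e^{-\beta u-\gamma(t-\sigma-u)}\,du
\le C\eta-cZ_\sigma e^{-\alpha T}\le\sqrt\lambda\,\big(Cs^{\eps/4}-cs^{3\eps/4}\big).
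\]
This is negative for large $N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:red}]
Let $\tau_1=\inf\{t:Y_t=0\}$ and $\tau_{i+1}=\inf\{t\ge\tau_i+1:Y_t=0\}$. \emph{Window} $i$ runs from $\tau_i$ to $\tau_i+2$, or to the first time from $\tau_i$ on at which $H>\eta$ if that is earlier. Windows may overlap. By Lemma~\ref{le:mom}, for every $m$,
\begin{equation}\label{eq:bad}
\limsup_{t\to\infty}\Pb\Big(\max_{[t,t+T+3]}H>\eta\Big)=O(s^{-m}).
\end{equation}

\emph{Step 1: cost outside the windows.} Call an interval $(j,j+1]$ \emph{exceptional} if $H>\eta$ somewhere in $[j-2,j+1]$, or if $\ell^0_{j+1}-\ell^0_{j-1}\ge v$. Apply \eqref{eq:ui} at time $j-1$, and note that $(1+h\eta)/v=O(s^{-3/4})$. With \eqref{eq:bad}, this shows that the upper limit in $j$ of the probability of being exceptional is $O(s^{-m})$ for every $m$. By Lemma~\ref{le:mom} and \eqref{eq:spawn}, $\limsup_j\|\Lambda_{j+1}-\Lambda_j\|_2\le Cs^3$. By the Cauchy--Schwarz inequality, exceptional intervals contribute $O(1/s)$ to $\operatorname{rate}(\Lambda)$.

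Now let $Y_t\ge0$, with $t$ in a non-exceptional interval. Then $Y$ is negative somewhere in $[t-1,t]$, so it vanishes at some $t'\in[t-1,t]$. By construction, $t'\in[\tau_i,\tau_i+1)$ for some $i$, and so $t$ belongs to window $i$. All the remaining cost is thus incurred in windows.

\emph{Step 2: number of windows.} Define the \emph{frequency} of a set of indices as the upper limit of $t^{-1}$ times the expected number of its members with $\tau_i\le t$. Let $\omega\le1$ be the frequency of all indices. Call $i$ \emph{long} if $Y<0$ on $[\tau_i+1,\tau_i+T]$.

Long indices have frequency at most $1/T$. Indices for which $H>\eta$ somewhere in $[\tau_i,\tau_i+T]$ have frequency $O(1/s)$, by \eqref{eq:bad} and because the $\tau_i$ are at least one unit apart. The remaining indices have frequency $o(1)\,\omega$, by Lemma~\ref{le:win}(iii) and the strong Markov property. Hence $\omega\le(1+o(1))/T$, and the indices that are not long have frequency $o(1/T)$. Step~1 and Lemma~\ref{le:win}(i) now give
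\begin{equation}\label{eq:crude}
\operatorname{rate}(a)+\operatorname{rate}(\ell^0)=O(1/T).
\end{equation}

\emph{Step 3: most windows start with a small reserve.} Suppose that $i-1$ is long and $Z_{\tau_i}>\Theta/\sqrt T$. No server is started in $[\tau_{i-1}+1,\tau_i]$, so $Z>\Theta/\sqrt T$ throughout this interval, whose length is at least $T-1$. By \eqref{eq:rates} and \eqref{eq:crude}, $\bar Z=O(\Theta/T)$. Such indices therefore have frequency $O(T^{-3/2})$.

So Lemma~\ref{le:win}(ii) applies to all windows except a set of frequency $o(1/T)$, and to those we apply Lemma~\ref{le:win}(i). This gives $\limsup_NT\operatorname{rate}(\Lambda)\le\E\tilde\Lambda_\infty$. Letting $\eps\to0$ proves the upper bound.

\emph{Step 4: lower bound.} By \eqref{eq:rates} and \eqref{eq:crude}, $\bar I=o(\Theta)$ and $d_0\to0$. From fresh states, Lemma~\ref{le:weak} and Fatou's lemma give $\liminf_N\E\Lambda_1\ge\E\tilde\Lambda_u$ for every $u$. Apply Lemma~\ref{le:avg} and let $u\to\infty$.
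\end{proof}

\subsection{Proof of Theorem~\ref{th:profile}}

By Proposition~\ref{pr:red} and \eqref{eq:rates}, it suffices to show that, in case (R),
\begin{equation}\label{eq:means}
\E\tilde z_\infty=\int_0^\infty f^2S,\qquad\E\tilde\ell^k_\infty=\int_0^\infty G_kS .
\end{equation}
We use martingales of the process and its running maximum $m_u=\max_{[0,u]}\tilde y$, in the manner of Az\'ema and Yor \cite[Chapter~VI]{RY}. For $\iota\in\{0,1\}$, $F\in C^1[0,L]$ and $y^+\le m\le L$, let
\[
\Phi(y,m)=e^{-f(m)(m-y)}F(m)+\iota\int_y^me^{-f(m)(u-y)}G_k(u)\,du .
\]
Then $\Phi_{yy}-f(m)\Phi_y=-\iota g_k$ for $y\ne0$, and $\Phi_m(m,m)=F'-fF+\iota G_k$. If the last expression vanishes, It\^o's formula shows that $\Phi(\tilde y,m)+\iota\tilde\ell^k$ is a local martingale until $m$ reaches $L$. The function $\Phi$ is bounded and tends to $0$ as $y\to-\infty$, and $\tilde y_u\to-\infty$.

The choice $\iota=0$, $F=S(L)/S$ therefore gives $\Pb(m_\infty\ge L)=S(L)$. So $m_\infty$ has density $fS$, and the first identity in \eqref{eq:means} follows. The choice $\iota=1$, $F(m)=S(m)^{-1}\int_m^LG_kS$ shows that the mean of $\tilde\ell^k$ accumulated before reaching $L$ is $\int_0^LG_kS$. Letting $L\to\infty$ gives the second identity. \hfill$\square$

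\subsection{Proof of Theorem~\ref{th:main}}

Take $f=\phi=\phi_k$ and $G=G_k$. By \eqref{eq:ric},
\[
(-2\phi S)'=(\phi^2+G)S,\qquad\big(y(\phi^2-G)S\big)'=\big(\phi^2-(k+2)G\big)S .
\]
Integrating both identities over $[0,\infty)$ gives
\[
a^*:=\int_0^\infty\phi^2S=\frac{2(k+2)\phi(0)}{k+3},\qquad\ell^*:=\int_0^\infty GS=\frac{2\phi(0)}{k+3}.
\]
The value of $\phi(0)$ in \eqref{eq:ric} gives $(a^*)^{k+2}\ell^*=\kappa_k$.

Let $\Theta=\gamma b\log(b/\sqrt\lambda)/(\alpha a^*)$, which is the right-hand side of \eqref{eq:Theta}. This is a scale, and $\log s\sim\log(b/\sqrt\lambda)$. The right-hand side of \eqref{eq:main} is asymptotic to $\ell^*\alpha/(vh^k\log s)$.

By Theorem~\ref{th:profile}, the rule $\mathsf R((1-\eps)\Theta,\phi)$ has $\bar I\sim(1-\eps)b$, and its $d_k$ is asymptotic to $(1-\eps)^{-k-2}$ times the right-hand side of \eqref{eq:main}. Letting $\eps\to0$ slowly with $N$ proves achievability.

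Conversely, take any rules with $\bar I\le b$. Then $\bar I=o(\Theta)$. It suffices to consider subsequences along which $vh^kd_k\log s$ is bounded, and along these $h^kd_k\to0$. Proposition~\ref{pr:lower}, Lemma~\ref{le:avg} and \eqref{eq:rates} give
\[
\frac{\gamma\bar I}\Theta+vh^kd_k\ge\operatorname{rate}(a+\ell^k)\ge\big(a^*+\ell^*-o(1)\big)\frac\alpha{\log s}.
\]
The first term is at most $(a^*+o(1))\alpha/\log s$. Hence $vh^kd_k\ge(\ell^*-o(1))\alpha/\log s$. \hfill$\square$

\subsection{Proof of Proposition~\ref{pr:comp}}

For every rule, Lemma~\ref{le:mom} and \eqref{eq:flow} give
\begin{equation}\label{eq:cost}
\mathcal C-w_2R=\Big(\frac{w_1}\gamma+\frac{w_3}\beta\Big)\gamma\bar I+O(\sqrt\lambda).
\end{equation}

Consider a rule with compulsory starts. By \eqref{eq:flow}, unfortunate jobs that find a cold server arrive at long-run rate at most $\gamma\bar I$. If no server is idle or cold, then $Z+H\ge(1-\rho)N$. By Markov's inequality and Lemma~\ref{le:mom}, this holds for a fraction of time at most $C\bar I/\lambda+O(\lambda^{-2})$. Thus
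\begin{equation}\label{eq:comp}
\lambda d_0\le C\bar I+o(1).
\end{equation}
Suppose that $\bar I\le b:=\eps\lambda^{2/3}/\log\lambda$. Theorem~\ref{th:main} then gives $\lambda d_0\ge c\,\eps^{-3}b$ for large $N$, which contradicts \eqref{eq:comp} when $\eps$ is small. With \eqref{eq:cost}, this proves the first claim.

Under the rule $Z\leftarrow\max(Z,Q)$, we have $Z=Q$ just after each start. Separating the servers started before and after time $t$ gives
\[
\E Z_{t+1}\le e^{-\beta}\,\E Z_t+\E\max_{[t,t+1]}Q .
\]
By Lemma~\ref{le:mom}, $\bar Z=O(\sqrt\lambda)$. The second claim follows from \eqref{eq:flow} and \eqref{eq:cost}. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:AGR}}

\emph{Part (a).} Here $\log s\sim\frac16\log\lambda$, $v=\lambda/\Theta$ and $\tilde z_\infty=\vartheta+\tilde\ell^0_\infty$. By Proposition~\ref{pr:red}, \eqref{eq:rates} and \eqref{eq:cost}, it suffices to prove that $\E\tilde\ell^0_\infty=\Psi(\vartheta)$ in case (P).

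Let $\Pb^0$ be the law under which $\tilde y=\sqrt2W$, and let $\sigma_t=\inf\{u:\tilde\ell^0_u>t\}$. We use three classical facts about Brownian motion, stated for $\sqrt2W$; see \cite[Chapters~V, VI and XII]{RY}.
\begin{itemize}
\item (Knight.) Under $\Pb^0$, the process $X_t=\tilde y_{\sigma_t}$ is a reflected Brownian motion. Let $L$ be its Skorokhod regulator. The time that $\tilde y$ spends below $0$ up to $\sigma_t$ is $\mathcal T(L_t)$, where $\mathcal T$ is a subordinator independent of $X$ with $\E e^{-q\mathcal T(l)}=e^{-l\sqrt q}$.
\item (Pitman.) $X+L$ is $\sqrt2$ times a three-dimensional Bessel process started at $0$.
\item (It\^o, Imhof.) Let $\mathbf n$ be the measure of the positive excursions $\omega$ of $\sqrt2W$, normalized so that the length $|\omega|$ has density $1/(2\sqrt\pi\,t^{3/2})$. On paths restricted to $[0,t]$, the measure $\omega_t\I{|\omega|>t}\mathbf n(d\omega)$ is the law of $X+L$. Under $\mathbf n$, the path after time $t$ is a Brownian motion killed at $0$. Given $|\omega|=t$, the area $\int\omega$ has the law of $\sqrt2\,t^{3/2}\mathcal B$.
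\end{itemize}
For a path $\omega$, put
\[
\mathcal E_t(\omega)=\exp\Big(-\frac{\vartheta+t}2\,\omega_t+\frac12\int_0^t\omega_r\,dr-\frac{(\vartheta+t)^3-\vartheta^3}{12}\Big).
\]
By Girsanov's theorem,
\[
\Pb(\tilde\ell^0_\infty>t)=\Pb(\sigma_t<\infty)=\E^0\exp\Big(-\frac12\int_0^{\sigma_t}\tilde z\,d\tilde y-\frac14\int_0^{\sigma_t}\tilde z^2\,du\Big).
\]
By integration by parts, the first integral equals $(\vartheta+t)X_t-\int_0^tX_r\,dr$. The part of the second integral over $\{\tilde y\ge0\}$ equals $((\vartheta+t)^3-\vartheta^3)/3$. By the first fact, the part over $\{\tilde y<0\}$ contributes a factor whose conditional mean given $X$ is $\exp(-\frac12\int_0^t(\vartheta+r)\,dL_r)$. Therefore
\[
\Pb(\tilde\ell^0_\infty>t)=\E^0\mathcal E_t(X+L)=\mathbf n\big[\omega_t\,\mathcal E_t(\omega);\,|\omega|>t\big]
=\mathbf n\big[\omega_t\,\mathcal E_{|\omega|}(\omega);\,|\omega|>t\big].
\]
The last equality holds because $\mathcal E_{|\omega|}/\mathcal E_t$ is the Girsanov density of the drift $-(\vartheta+r)$, $r\ge t$, up to the hitting time of $0$, and the drifted process hits $0$ almost surely. Integrating over $t$ gives
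\[
\E\tilde\ell^0_\infty=\mathbf n\Big[\Big(\int\omega\Big)\exp\Big(\frac12\int\omega-\frac{(\vartheta+|\omega|)^3-\vartheta^3}{12}\Big)\Big]=\Psi(\vartheta).
\]

\emph{Part (b).} The area $\mathcal B$ is at most the maximum of the excursion, which exceeds $x$ with probability $e^{-(2+o(1))x^2}$. Hence $\chi(t)\le e^{(1/16+o(1))t^3}$ as $t\to\infty$. So \eqref{eq:Psi} is finite and may be differentiated under the integral sign for $\vartheta\ge0$. The substitution $x=((\vartheta+t)^3-\vartheta^3)/12$ then gives
\[
-\Psi'(\vartheta)=\int_0^\infty\chi\big((12x+\vartheta^3)^{1/3}-\vartheta\big)\Big(1-\frac{\vartheta^2}{(12x+\vartheta^3)^{2/3}}\Big)e^{-x}\,dx .
\]
The function $\chi$ is increasing, and its argument here decreases in $\vartheta$. The second factor is positive and strictly decreasing in $\vartheta$. Thus $-\Psi'$ is positive and strictly decreasing.

Since $\E\mathcal B=\sqrt{\pi/8}$ \cite{Janson}, Jensen's inequality gives $\chi((12x)^{1/3})\ge\frac14e^{\sqrt{3\pi x}/2}\ge\frac14e^{3\sqrt x/2}$. Keeping four terms of the exponential series,
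\[
-\Psi'(0)\ge\frac14\Big(1+\frac{3\sqrt\pi}4+\frac98+\frac{27\sqrt\pi}{64}\Big)>1 .
\]
The function $\vartheta+\Psi(\vartheta)$ is thus strictly convex, decreasing at $0$, and unbounded. This proves (b).

\emph{Part (c).} Comparing $\theta^*$ with $\theta=0$, and using (a) and \eqref{eq:cost}, we see that $\mathsf P(\theta^*)$ has $\bar I=O(\Theta/\log\lambda)$. By \eqref{eq:comp}, it also has $d_0\to0$.

Suppose that $\theta^*/\Theta\to\infty$ along a subsequence. From a fresh state, with probability tending to $1/2$, the first event is an arrival and occurs before time $1$. That arrival raises $Z$ to at least $\min(\theta^*-1,N-B)\gg\Theta$. So $\E a_1\to\infty$, and Lemma~\ref{le:avg} gives $\bar I\gg\Theta/\log\lambda$, a contradiction.

Hence $\theta^*/\Theta$ is bounded. By (a), each of its limit points minimizes $\vartheta+\Psi(\vartheta)$, and by (b) it equals $\vartheta^*$. \hfill$\square$

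\end{document}
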